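# Phantoms for Strategyproof Linear Regression

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When training data comes from people who are affected by the resulting predictions, its errors need not be random or malicious. They may be chosen to benefit their sources. Mechanism design addresses such strategic noise by making honesty a dominant strategy. We study this problem for linear regression without payments: features are public, labels are private, and each agent wants the fitted hyperplane to pass near her own point.

Earlier work follows three lines: i) constructions, ii) efficiency, and iii) characterizations. On the first, strategyproof mechanisms have been built from the $L_1$ loss [4], from repeated medians [8, 3], and from ham sandwich cuts [2]. On the second, Huang et al. [5] recently determined the optimal approximation ratio for the squared loss. On the third, much less is known. For fitting a constant, Moulin [7] showed that every strategyproof mechanism is built by taking medians of the reports and of fixed constants called *phantoms* (see also [6]). For regression, Chen, Podimata, and Shah [3, Theorem 4] show that a mechanism is strategyproof exactly when each agent's outcome is the median of her report and two functions of the other $n-1$ reports. This leaves open which functions place all $n$ medians on one hyperplane. They ask for a constructive characterization, and Huang et al. [5] still list a complete characterization as open.

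**Our contributions.** We extend Moulin's phantom representation to linear regression in every dimension. Suppose that the features are in general position in $\mathbb{R}^d$, and fix an interval of reports. Our main result (Theorem 2) says that the strategyproof mechanisms are exactly those generated, by an explicit recursion, from finitely many phantom functions that satisfy finitely many identities. Each phantom depends on at most $d$ reports, and each identity involves at most $2^{O(d)}$ free reports. Neither bound depends on $n$. The theorem assumes no continuity, measurability, anonymity, or group strategyproofness, and it extends to arbitrary features.

For continuous mechanisms, identities in $O(d^2)$ reports suffice. We show that phantoms in $d$ reports and identities in $2d+1$ reports are unavoidable (Theorem 3). We do not solve the identities in closed form in general. We do give a closed form for all *impartial* mechanisms (Theorem 1), which were previously characterized for $d=1$ and for $n=d+1$ [3, 2].

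The necessity half of Theorem 2 is Moulin's induction. The new half is sufficiency. It rests on an extension theorem in the spirit of Hartogs' theorem in complex analysis: a strategyproof mechanism on the boundary of a high-dimensional box always extends to the interior (Theorem 4). Our proof borrows alternating sums over a cube from the study of budget balance [10], and the plurality argument from the self-correction of polynomials [1, 9].

## 2 Model

Let $N=[n]$ be the set of agents. Agent $i$ has a public feature vector $x_i\in\mathbb{R}^d$ and reports a label $y_i$. We assume that the features affinely span $\mathbb{R}^d$. We identify a regression hyperplane with its vector of outcomes, an element of
$$V=\{(\beta^Tx_i+\beta_0)_{i\in N}:\beta\in\mathbb{R}^d,\ \beta_0\in\mathbb{R}\}.$$
A mechanism is a map $M$ from report profiles to $V$. The profiles range over $\mathbb{R}^n$ or over a box. Each agent has single-peaked preferences over her own outcome $M_i(y)$, with peak at her true label. The mechanism is *strategyproof* if truthful reporting is optimal for all such preferences and all reports of the others. It is *impartial* if $M_i(y)$ never depends on $y_i$.

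Let $m$ be the largest number of zero coordinates of a nonzero vector in $V$. For $d\ge1$, this is the largest number of agents whose features lie on one hyperplane of $\mathbb{R}^d$. For features in general position, $m=d$. Any $m+1$ coordinates determine a vector of $V$. Hence, with $\|\cdot\|$ the maximum norm, there is a constant $\Lambda\ge1$ such that
$$\|v\|\le\Lambda\max_{i\in C}|v_i|\qquad\text{for all }v\in V\text{ and }C\subseteq N\text{ with }|C|\ge m+1.\tag{1}$$

A real function $f$ on an interval is a *clamp* if $f(t)=\mathrm{med}(t,\ell,h)$ for some $\ell,h\in\mathbb{R}\cup\{\pm\infty\}$. We use two immediate properties.

- **(C1)** A clamp is 1-Lipschitz. If $|f(t)-t|>\delta$ and $|t'-t|\le\delta$, then $f(t')=f(t)$.
- **(C2)** A function on $[a,b]$ is a clamp if and only if $f(t)=\mathrm{med}(t,f(a),f(b))$ for all $t$.

By [3, Theorem 4], $M$ is strategyproof if and only if every function $f=M_i(\cdot,y_{-i})$ is a clamp. This also holds on a box. Indeed, strategyproofness says precisely that $f(t)>t$ implies $f(t)=\inf f$ and that $f(t)<t$ implies $f(t)=\sup f$, that is, $f(t)=\mathrm{med}(t,\inf f,\sup f)$. Accordingly, for any set $D$ of profiles, we call $F:D\to V$ strategyproof if, for each $i$, the function $F_i$ is a clamp along every segment in direction $i$ contained in $D$.

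## 3 Characterizing Strategyproof Linear Regression

**Impartial mechanisms.** We begin with the case in which every clamp is constant, since it introduces the alternating sums used later. Let $d\geq 1$, and let $\mathcal H$ be the set of hyperplanes of $\mathbb{R}^d$ that are affinely spanned by features. For $H\in\mathcal H$, let $N_H=\{i:x_i\in H\}$. Fix a nonzero $L^H\in V$ that vanishes on $N_H$; it is unique up to scaling.

**Theorem 1.** *A mechanism $M:\mathbb{R}^n\to V$ is impartial if and only if there are functions $\varphi_H:\mathbb{R}^{N_H}\to\mathbb{R}$ such that*
$$M(y)=\sum_{H\in\mathcal H}\varphi_H(y_{N_H})\,L^H .$$

*Proof.* Each summand is impartial, because only the agents of $N_H$ affect it and their coordinates in it are zero.

Conversely, let $M$ be impartial. Möbius inversion gives $M(y)=\sum_{T\subseteq N}c^T(y_T)$, where
$$c^T(y_T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}M(y_S,0_{N\setminus S})\in V.$$
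For $i\in T$, pairing $S\not\ni i$ with $S\cup\{i\}$ shows that $c^T_i=0$. Extend an affine basis of $\{x_i:i\in T\}$ to an affine basis of $\mathbb{R}^d$ by adding features. A vector of $V$ that vanishes on $T$ is a combination of the barycentric coordinate functions of the added points. Each of these is a multiple of some $L^H$ with $T\subseteq N_H$. Collecting the terms for each $H$ gives the formula. ∎

For $d=1$ and distinct features, this recovers [3, Theorem 3]. The mechanisms of that theorem are sums of functions of single reports. They therefore miss impartial mechanisms such as $y_iy_jL^H$, for distinct $i,j\in N_H$, in every dimension $d\ge2$.

**All strategyproof mechanisms.** Fix $a<b$ and let $Q=[a,b]^n$. Agent $i$ is *inner* at $y$ if $a<y_i<b$. Let $Q_r$ be the set of profiles with at most $r$ inner agents. By (C2), a mechanism on $Q$ is strategyproof if and only if
$$M_i(y)=\mathrm{med}\big(y_i,\ M_i(a,y_{-i}),\ M_i(b,y_{-i})\big)\tag{2}$$
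for all $y$ and $i$. At each profile, these are $n$ equations for a hyperplane with $d+1$ parameters. We use $d+1$ of them as a definition.

**Definition 1** (Phantom System). A *phantom system* is any map $P:Q_m\to V$. It consists of one function for each face of $Q$ of dimension at most $m$. It generates a mechanism $M^P$ by recursion on the number of inner agents.

1. If $y\in Q_m$, then $M^P(y)=P(y)$.
2. Otherwise, the features of the inner agents affinely span $\mathbb{R}^d$. Let $B(y)$ be the lexicographically first set of $d+1$ inner agents with affinely independent features. Then $M^P(y)$ is the hyperplane through the points
$$\Big(x_i,\ \mathrm{med}\big(y_i,\ M^P_i(a,y_{-i}),\ M^P_i(b,y_{-i})\big)\Big),\qquad i\in B(y).$$

We call $P$ *$k$-consistent* if $M^P$ satisfies (2) for all $i\in N$ and $y\in Q_k$.

Thus, on each face, $M^P$ is a finite formula in the reports and the phantoms, made of medians and linear combinations. Likewise, $k$-consistency is a finite list of identities between such formulas, each in at most $k$ real variables. Put
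$$K=2m+2,\qquad q=30K^24^K,\qquad k(m)=K\big((m+1)q^2+2\big)=2^{O(m)}.$$

**Theorem 2** (Main result). *For every number of agents and all features, a mechanism $M$ on $[a,b]^n$ is strategyproof if and only if $M=M^P$ for a $k(m)$-consistent phantom system $P$. This $P$ is unique. If $P$ is continuous, then $(2m+2)(4m+7)$-consistency suffices, and $M^P$ is continuous.*

A mechanism on $\mathbb{R}^n$ is strategyproof exactly when its restriction to every cube is. So the theorem also characterizes mechanisms with unbounded reports, using one phantom system per cube. For $d=0$, a phantom system is a list of $2^n$ constants. When these lie in $[a,b]$, identity (2) at the vertices of $Q$ says that they are monotone, and $M^P$ is Moulin's generalized median.

The proof uses Theorem 4, which we state and prove in Section 4.

*Proof of Theorem 2.* If $M$ is strategyproof, then (2) holds everywhere. Let $P$ be the restriction of $M$ to $Q_m$, which is the only possible choice. Induction on the number of inner agents gives $M=M^P$, and $P$ is $k$-consistent for every $k$.

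Conversely, let $P$ be $k$-consistent, where $k$ is the applicable threshold. We show by induction on dimension that $M^P$ is strategyproof on each closed face of $Q$, and also continuous there if $P$ is continuous.

On faces of dimension at most $k$, strategyproofness follows from (2). Consider a face whose set $A$ of free coordinates has $|A|>k$. The projection of $V$ to $\mathbb{R}^A$ is injective, and nonzero vectors in its image have at most $m$ zeros. Hence Theorem 4 extends $M^P$ from the boundary of the face to a strategyproof map from the whole face to $V$. At a relative interior point $y$, this extension satisfies (2) for every $i\in B(y)\subseteq A$. It therefore equals $M^P(y)$.

Finally, suppose that $P$ is continuous. On faces of dimension at most $m$, we have $M^P=P$. On a larger face, (2) expresses the outcomes of the free agents as medians of continuous functions. So $M^P$ is continuous there by (1). ∎

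**Lower bounds.** The number of variables in the phantoms is optimal, and the number in the identities must grow with the dimension.

**Theorem 3.** *Let $d\ge1$ and $n\ge2d+1$, let the features be in general position, and let $Q=[0,1]^n$. Then i) two distinct continuous strategyproof mechanisms agree on $Q_{d-1}$, and ii) some continuous $2d$-consistent phantom system generates a mechanism that is not strategyproof.*

*Proof.* Choose disjoint sets $A_1,A_2$ of $d$ agents each, and an agent $j$ outside them. For $s=1,2$, let $L^s\in V$ vanish on $A_s$ and satisfy $L^s_j=1$. Let $\gamma_s(y)=\prod_{i\in A_s}y_i(1-y_i)$. The impartial mechanisms $0$ and $\gamma_1L^1$ prove i).

For ii), let
$$M(y)=\min(y_j,\gamma_1)L^1+\min(y_j,\gamma_2)L^2,$$
and let $P$ be its restriction to $Q_d$. No agent other than $j$ affects her own outcome, so (2) holds for all these agents. For $j$, it reads
$$\min(y_j,\gamma_1)+\min(y_j,\gamma_2)=\min(y_j,\gamma_1+\gamma_2).$$
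This holds if $y_j\in\{0,1\}$ or $\gamma_1\gamma_2=0$, and hence throughout $Q_{2d}$. So $M^P=M$ on $Q_{2d}$, and $P$ is $2d$-consistent.

Now take $y$ whose inner agents are exactly $A_1\cup A_2\cup\{j\}$, with $y_j<\min(\gamma_1,\gamma_2)$. If $M^P$ were strategyproof, then (2) would force $M^P(y)$ to agree with $M(y)$ on the $2d\ge d+1$ agents of $A_1\cup A_2$. Thus $M^P_j(y)=M_j(y)=2y_j$, whereas (2) requires $M^P_j(y)=y_j$. ∎

## 4 Extending a Mechanism from the Boundary

In this section, $V\subseteq\mathbb{R}^n$ is any linear subspace whose nonzero vectors have at most $m$ zeros, and $Q=\prod_i[a_i,b_i]$ with $a_i<b_i$. Inequality (1) still holds, and $K$ and $q$ are as above.

**Theorem 4.** *Let $F:\partial Q\to V$ be strategyproof. Put $g=2K+1$ if $F$ is continuous, and $g=(m+1)q^2$ otherwise. If $n\ge K(g+2)$, then $F$ extends to a strategyproof map $Q\to V$.*

The idea is that an agent far from the hyperplane cannot change her own outcome by a small move. As in Theorem 1, the hyperplane is then a polynomial of degree at most $m$ in the indicators of which such agents have moved. This lets us extrapolate inward from the boundary. For any other agent, strategyproofness says roughly that her residual times her influence on her own outcome is zero. This condition has degree at most $2m$, so it survives extrapolation over more than $2m$ agents.

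**Extrapolating clamps.** Our first lemma is a variant of the second condition in [3, Theorem 4]. An *off-diagonal value* of $f$ is a value $f(t)$ with $f(t)\ne t$.

**Lemma 1.** *A continuous function on an interval with countably many off-diagonal values is a clamp.*

*Proof.* By the intermediate value theorem, $f$ is constant on each component of $\{t:f(t)\ne t\}$. If $f(t)>t$, the component of $t$ contains every point to its left. Otherwise its left endpoint $s$ would satisfy $s=f(s)=f(t)>t$. So $f(t)>t$ holds on an initial segment, where $f$ is constant. Symmetrically, $f(t)<t$ holds on a final segment, where $f$ is constant. In between, $f(t)=t$, and continuity makes $f$ a clamp. ∎

For a family $(u^S)$ indexed by subsets of a finite set $J$, define the *extrapolation*
$$E_J(u)=\sum_{\emptyset\ne S\subseteq J}(-1)^{|S|+1}u^S .$$
The family has *degree at most $r$* if $u^S=\sum_{T\subseteq S,\,|T|\le r}c^T$ for some coefficients $c^T$. Equivalently, it is a polynomial of degree at most $r$ in the indicator vector of $S$. A family of degree less than $|J|$ satisfies $\sum_{S\subseteq J}(-1)^{|S|}u^S=0$.

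**Lemma 2.** *Let $J\subseteq N$ with $|J|>m$, and let $\delta\ge0$. For $\emptyset\neq S\subseteq J$, let $u^S\in V$ satisfy $|u_i^{S\cup\{i\}}-u_i^S|\le\delta$ for all $i\in J$. Set $u^\emptyset=E_J(u)$. Then:*

*(a) $|u^\emptyset_i-u_i^{\{i\}}|\le2^{|J|}\delta$ for all $i\in J$.*

*(b) The family $(u^S)_{S\subseteq J}$ is within $O(\delta)$ of a family of degree at most $m$. The implied constant depends only on $|J|$ and $\Lambda$.*

*Proof.* For (a), pair each nonempty $S\subseteq J\setminus\{i\}$ with $S\cup\{i\}$. For (b), write $u^S=\sum_{T\subseteq S}c^T$, where $c^T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}u^S\in V$. The same pairing, together with (a), gives $c^T_i=O(\delta)$ for $i\in T$. By (1), $\|c^T\|=O(\delta)$ whenever $|T|>m$. Drop these coefficients. ∎

**Lemma 3.** *Let $|J|>2m$, let $X$ be a subset of an interval $I$, and let $f:X\to\mathbb{R}$. Suppose that for every $\varepsilon>0$ there are clamps $f_S$ on $I$, for $\emptyset\ne S\subseteq J$, with the following property: for each $t\in X$, the family $(f_S(t))_{S\subseteq J}$, with $f_\emptyset=f$, is within $\varepsilon$ of a family of degree at most $m$. Then $f$ has countably many off-diagonal values.*

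*Proof.* Fix $t_0\in X$ with $f(t_0)\ne t_0$. We show that $f$ is constant near $t_0$ in $X$. This suffices, since there are countably many intervals with rational endpoints.

Let $\varepsilon\to0$ along a sequence for which every residual $r_S=f_S(t_0)-t_0$ converges in $[-\infty,\infty]$. Choose $\theta>0$ so that, for each $S$, either $r_S\to0$ or eventually $|r_S|>\theta$. Let $t\in X$ with $|t-t_0|\le\theta$. The differences $f_S(t)-f_S(t_0)$ are bounded. Along a subsequence, they converge to a family $(\Delta_S)_{S\subseteq J}$, which has degree at most $m$. By (C1), for each $S\ne\emptyset$ we have $r_S\to0$ or $\Delta_S=0$.

Let $(p_S)$ be a family of degree at most $m$ within $\varepsilon$ of $(r_S)$. The product family $(\Delta_Sp_S)$ has degree at most $2m<|J|$, so
$$\sum_{S\subseteq J}(-1)^{|S|}\Delta_Sp_S=0.$$
Every term with $S\neq\emptyset$ tends to zero. Hence $(f(t)-f(t_0))(f(t_0)-t_0)=0$, and so $f(t)=f(t_0)$. ∎

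**The candidate extension.** For $y\in Q$, define
$$w_i(y)=\mathrm{med}\big(y_i,\ F_i(a_i,y_{-i}),\ F_i(b_i,y_{-i})\big).$$
An *$i$-line* is a maximal segment of $Q$ in direction $i$. The function $w_i$ is a clamp along every $i$-line. We call an $i$-line *matched* if $w_i=F_i$ at both of its endpoints. Along $i$-lines contained in $\partial Q$, we have $w_i=F_i$ throughout, by (C2).

Call an interior profile $y$ *good* if $w(y)\in V$ and all $n$ lines through $y$ are matched. If every interior profile is good, then $w=F$ on $\partial Q$, and $w$ is the required extension.

Fix $g+2$ disjoint *groups* of $K$ agents each. Since $K\ge m+2$, each coordinate in a group $G$ is, on $V$, a linear function of the other coordinates in $G$. A generic combination of these relations is a linear form $\lambda_G$ that vanishes on $V$ and has support exactly $G$. When $\lambda_G(y)\ne0$, every hyperplane misses some agent of $G$.

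**Sweeping inward.** The next lemma is the core of the proof.

**Lemma 4.** *Let $y^*$ be an interior profile, and let $W$ be the union of $g$ groups $G$ with $\lambda_G(y^*)\ne0$. Then $w(y^*)$ agrees with some vector of $V$ on $N\setminus W$, and the $j$-line through $y^*$ is matched for every $j\notin W$.*

*Proof.* *Step 1: setup.* Choose the signs of the $g$ forms so that $\lambda_G(y^*)>0$. Then negate the reports and outcomes of the agents with negative coefficients, replacing $Q$ and $V$ by their reflections. This preserves all hypotheses, so we may assume that the nonzero coefficients of these forms are positive.

Let $R=\{y\in Q:y_i\ge y^*_i\text{ for all }i\in W\}$. For $y\in R$ and $v\in V$, we have $\lambda_G(y-v)=\lambda_G(y)\ge\lambda_G(y^*)$. Hence there is an $\eta>0$ such that, for all such $y$ and $v$, each of the $g$ groups contains an agent with $y_i-v_i\ge\eta$.

Fix a small $\delta>0$. Our requirements on $\delta$ will depend only on $\eta$, $\Lambda$, $m$ and, in the continuous case, $F$. For $S\subseteq W$, obtain $y^S$ from $y$ by raising $y_i$ to $\min(y_i+\delta,b_i)$ for each $i\in S$. For $s=0,1,2,\dots$, put
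$$D_s=\Big\{y\in R:\ y_i=b_i\text{ for some }i\in W,\ \text{ or }\ \sum_{i\in W}(b_i-y_i)<s\delta\Big\}.$$
Then $D_0\subseteq\partial Q$, and $D_s=R$ for large $s$. Each $D_s$ is closed under raising reports in $W$ and under changing reports outside $W$. If $y\in D_{s+1}$ and $S\ne\emptyset$, then $y^S\in D_s$.

By induction on $s$, we construct a strategyproof map $\Phi:D_s\to V$ that equals $F$ whenever $y_j\in\{a_j,b_j\}$ for some $j\notin W$. By (C2), any such map satisfies
$$\Phi_j=w_j\ \text{ on }D_s\qquad\text{for all }j\notin W.\tag{3}$$
Reaching $D_s=R$ therefore proves the lemma. On $D_0$, take $\Phi=F$. Now suppose that $\Phi$ is given on $D_s$.

*Step 2: agents far from the hyperplane.* For $y\in D_{s+1}$ and $J\subseteq W$, write $E_J(y)$ for the extrapolation of the family $\Phi(y^S)$, $\emptyset\neq S\subseteq J$. By (C1), Lemma 2 applies to this family with our $\delta$ whenever $|J|>m$.

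Fix $C\subseteq W$ with $|C|=m+1$, and set $u(y)=E_C(y)$. By Lemma 2(a), $E_C(y)$ and $E_{C\cup\{i\}}(y)$ differ by $O(\delta)$ on $C$, and hence everywhere by (1). Applying Lemma 2(a) to coordinate $i$ of the latter gives a constant $c=c(m,\Lambda)\ge1$ with
$$|u_i(y)-\Phi_i(y^{\{i\}})|\le c\delta\qquad\text{for all }i\in W.\tag{4}$$
Let $Z(y)$ consist of one agent from each of the $g$ groups, chosen so that $y_i-u_i(y)\ge\eta$. For small $\delta$,
$$y_i-\Phi_i(y^{\{i\}})>\delta\qquad\text{for all }i\in Z(y).\tag{5}$$

For disjoint $J,J'\subseteq W$, call $(J,J')$ *calm at $y$* if
$$\Phi_i(y^{S\cup\{i\}})=\Phi_i(y^S)\qquad\text{for all }i\in J\text{ and }\emptyset\ne S\subseteq(J\cup J')\setminus\{i\}.$$
Define the double extrapolation, which is symmetric in $J$ and $J'$, by
$$E_{J,J'}(y)=\sum_{\emptyset\ne S\subseteq J}\ \sum_{\emptyset\ne S'\subseteq J'}(-1)^{|S|+|S'|}\,\Phi(y^{S\cup S'}).$$
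Suppose that $(J,J')$ is calm at $y$ and $|J|>m$. Fix a nonempty $S'\subseteq J'$. By Lemma 2(a) with zero error, the extrapolation of $S\mapsto\Phi(y^{S\cup S'})$ over $J$ agrees with $\Phi(y^{S'})$ on $J$, and so equals it. Summing over $S'$ gives
$$E_{J,J'}(y)=E_{J'}(y).\tag{6}$$

**Claim.** *There is a map $\Psi:D_{s+1}\to V$ with the following property. For all $y,y'\in D_{s+1}$ and $j\in N$, there are disjoint $K$-element sets $J\subseteq Z(y)\setminus\{j\}$ and $J'\subseteq Z(y')\setminus\{j\}$ such that $(J,J')$ is calm at $y$, $(J',J)$ is calm at $y'$, $\Psi(y)=E_J(y)$, and $\Psi(y')=E_{J'}(y')$.*

*Step 3: the claim for continuous $F$.* Here $w$ is uniformly continuous on $Q$. By (1) and (3), we can choose $\delta<\eta/2$, independently of $s$ and $y$, so that the vectors $\Phi(y^S)$ with $S\neq\emptyset$ are within $2^{-m-2}\eta$ of each other. The coefficients in $E_C$ are $\pm1$ and sum to one, so all these vectors are within $\eta/2$ of $u(y)$. By (C1), $(J,J')$ is calm at $y$ whenever $J\subseteq Z(y)$.

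Put $\Psi(y)=E_{Z(y)}(y)$. For any $K$-element set $J\subseteq Z(y)$, Lemma 2(a) shows that $\Psi(y)$ and $E_J(y)$ agree on $J$, so they are equal. Since $g=2K+1$, we can choose $J$ and $J'$ disjoint and avoiding $j$.

*Step 4: the claim for discontinuous $F$.* Now an arbitrarily small move may throw the hyperplane onto other agents. We show that this rarely affects randomly chosen agents.

Fix $y\in D_{s+1}$. Write $u^\emptyset=u(y)$, and $u^S=\Phi(y^S)$ for $S\ne\emptyset$. By (4) and (C1), $|u_i^{S\cup\{i\}}-u_i^S|\le c\delta$ for all $S\subseteq W$ and $i\in W$. Say that an agent $i\in Z(y)$ is *close* to $v\in V$ if $|v_i-y_i|\le\delta$. Let $1\le r<2K$, and let $S$ be the set formed by $r$ independent draws, each uniform on some $g$-element subset of $W$.

First fix a vector $v\in V$ that has a close agent. Then $\|u^\emptyset-v\|\ge\eta-\delta$. For any $T\subseteq W$, by (1), at most $m$ agents have $|u_i^T-v_i|<\|u^T-v\|/\Lambda$. Every other agent $i\in W$ satisfies
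$$\|u^{T\cup\{i\}}-v\|\ge\|u^T-v\|/\Lambda-c\delta .$$
Take $\delta$ so small that $(\eta-\delta)\Lambda^{-2K}-2Kc\delta>2\Lambda\delta$. Exposing the draws one at a time gives
$$\Pr\big[\|u^S-v\|\le2\Lambda\delta\big]\le rm/g.\tag{7}$$

Call $v\in V$ *heavy* if at least $2(m+1)q$ agents are close to it. Take a maximal collection of heavy vectors, no two of which share more than $m$ close agents. It has fewer than $q$ members, because $q$ members would cover at least $q\,(2(m+1)q-mq)>g$ agents of $Z(y)$. Every heavy vector shares at least $m+1$ close agents with some member, and is therefore within $2\Lambda\delta$ of that member. By (7), $u^S$ is heavy with probability at most $qrm/g\le r/q$. If it is not heavy, then at most a $2/q$ fraction of $Z(y)$ is close to it. So a further independent uniform draw $z$ from $Z(y)$ satisfies
$$\Pr\big[|\Phi_z(y^S)-y_z|\le\delta\big]\le(r+2)/q\le(2K+1)/q.\tag{8}$$

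Now form $J$ by $K$ uniform draws from $Z(y)$, and $J'$ by $K$ uniform draws from $Z(y')$, all independent. The probability that two draws coincide, or that some draw equals $j$, is at most $K(2K+1)/g$. Apply (8) to each of the $2K$ draws and each nonempty set of the other draws, at $y$ for the draws forming $J$ and at $y'$ for those forming $J'$. The total failure probability is at most
$$K(2K+1)(4^K+1)/q\le1/10 .$$
Outside these failures, $J$ and $J'$ are disjoint $K$-element sets avoiding $j$, and both calmness conditions hold by (C1).

Taking $y'=y$ and applying (6) twice, we get $E_J(y)=E_{J'}(y)$ with probability at least $9/10$. These two random vectors are independent and identically distributed, so some single value has probability at least $9/10$. Define $\Psi(y)$ to be that value. For arbitrary $y$, $y'$ and $j$, all requirements of the claim now hold with probability at least $7/10$.

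*Step 5: $\Psi$ has the right values.* Let $y\in D_{s+1}$, and take $J$ from the claim. By Lemma 2(a) with zero error, $\Psi_i(y)=\Phi_i(y^{\{i\}})$ for all $i\in J$.

If $y\in D_s$, then (5) and (C1) give $\Phi_i(y^{\{i\}})=\Phi_i(y)$ for $i\in J$. So $\Psi(y)=\Phi(y)$. If $y_j\in\{a_j,b_j\}$ for some $j\notin W$, then $\Phi(y^{\{i\}})=F(y^{\{i\}})$, and the segment from $y$ to $y^{\{i\}}$ lies in $\partial Q$. The same argument, applied to $F$, gives $\Psi(y)=F(y)$.

*Step 6: $\Psi$ is strategyproof.* Fix any agent $j$ and a segment $\{y(t):t\in I\}\subseteq D_{s+1}$ in direction $j$, where $t$ is her report. Let $f(t)=\Psi_j(y(t))$. For each nonempty $S\subseteq W\setminus\{j\}$, the function $f_S(t)=\Phi_j(y(t)^S)$ is a clamp on $I$.

Take two points $y,y'$ of the segment, and the sets $J,J'$ from the claim. By (6),
$$\Psi(y)=E_J(y),\quad E_J(y')=E_{J,J'}(y'),\quad E_{J,J'}(y)=E_{J'}(y),\quad E_{J'}(y')=\Psi(y').$$
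Along the segment, the $j$th coordinates of $E_J$, $E_{J,J'}$ and $E_{J'}$ are each a signed sum of at most $4^K$ clamps. Chaining the four equalities shows that $f$ is Lipschitz with constant $3\cdot4^K$.

For a $K$-element set $J\subseteq W\setminus\{j\}$, let $X_J$ be the set of $t$ such that $(J,\emptyset)$ is calm at $y(t)$ and $\Psi(y(t))=E_J(y(t))$. By the claim, these finitely many sets cover $I$. For $t\in X_J$, Lemma 2(b) with zero error shows that $(f_S(t))_{S\subseteq J}$, with $f_\emptyset=f$, has degree at most $m$. By Lemma 3, $f$ has countably many off-diagonal values on each $X_J$. By Lemma 1, $f$ is a clamp. Thus $\Psi$ is the required map on $D_{s+1}$, and the induction is complete. ∎

**Degenerate profiles.** It remains to handle profiles at which some of the forms vanish. We reach them by extrapolating with a step size that tends to zero.

*Proof of Theorem 4.* Let $\rho(y)$ be the number of groups $G$ with $\lambda_G(y)=0$. We show by induction on $\rho(y)$ that every interior profile $y$ is good.

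Suppose that $\rho(y)=0$, and fix a group $G$. For each agent $j$, apply Lemma 4 to $g$ groups that differ from $G$ and do not contain $j$. It shows that the $j$-line through $y$ is matched, and that $w(y)$ agrees with a vector of $V$ on $G\cup\{j\}$. This vector is determined by its coordinates in $G$, so it is the same for all $j$. Hence $w(y)\in V$.

Now suppose that $\lambda_J(y)=0$ for some group $J$. Fix $j\notin J$, and write $y(t)=(t,y_{-j})$ for $t\in[a_j,b_j]$. For small $\delta>0$ and $S\subseteq J$, we now let $y(t)^S$ denote the profile obtained by moving each report in $S$ by $\delta$ in the direction that increases $\lambda_J$.

At most one $t\in(a_j,b_j)$ has $\rho(y(t))>\rho(y)$, since only the form of $j$'s group, if she has one, depends on $t$. Let $X$ be $[a_j,b_j]$ with this point removed. Then $a_j,y_j,b_j\in X$. For interior $t\in X$ and $S\ne\emptyset$, we have $\rho(y(t)^S)<\rho(y)$, so $y(t)^S$ is good. In particular, the $j$-line $\{y(t)^S:t\in[a_j,b_j]\}$ is matched. So is the $i$-line through $y$ for each $i\in J$, since it contains the good profile $y(y_j)^{\{i\}}$.

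For $t\in X$ and $S\neq\emptyset$, define $u^S(t)=w(y(t)^S)$ if $t$ is interior, and $u^S(t)=F(y(t)^S)$ if $t$ is an endpoint. In both cases $u^S(t)\in V$, and $u^S(t)$ agrees with $w(y(t)^S)$ on $J\cup\{j\}$. Thus Lemma 2 applies for each $t\in X$, and each function $t\mapsto u^S_j(t)$ is the restriction of a clamp.

By Lemma 2(a) and (C1), the vector $E_J(u(t))$ is within $O(\delta)$ of $w(y(t))$ on $J$. By (1), as $\delta\to0$ it converges, uniformly on $X$, to a vector $v(t)\in V$ that agrees with $w(y(t))$ on $J$. The function $v_j$ is a limit of $2^K$-Lipschitz functions, so it extends continuously to $[a_j,b_j]$. By Lemmas 2(b) and 3, it has countably many off-diagonal values on $X$, and hence on $[a_j,b_j]$. By Lemma 1, it is a clamp.

At the two endpoints, $v(t)$ and $F(y(t))$ belong to $V$ and agree on $J$, so they are equal. By (C2), $v_j(t)=w_j(y(t))$ for all $t$. Therefore the $j$-line through $y$ is matched, and $w(y)$ agrees with $v(y_j)\in V$ on $J\cup\{j\}$. This vector is determined by its coordinates in $J$, so it is the same for all $j\notin J$. Hence $w(y)\in V$, and $y$ is good. ∎

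## 5 Open Questions & Future Work

Theorem 2 reduces strategyproof linear regression with any number of agents to identities in boundedly many reports. Three questions remain. First, for features in general position, the number of reports needed lies between $2d+1$ and $2^{O(d)}$, or between $2d+1$ and $O(d^2)$ for continuous mechanisms. We do not know the exact value, even for $d=1$. Second, we have solved the identities in closed form only for impartial mechanisms. A general solution must already cover $n=d+2$, where $V$ is defined by one linear equation and the task amounts to describing all strategyproof ways of dividing a fixed total. Finally, our proof uses that $V$ is a linear space. It would be interesting to know whether a similar extension theorem holds when the coefficients are restricted to a convex set.
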